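\documentclass[11pt,letterpaper]{article}

\usepackage{hyperref}
\usepackage{fullpage}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\title{Higher-Order Synchronizability by Hyperedge Deletion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Higher-order group synchronization asks for an assignment of group elements to the vertices of a hypergraph that agrees, up to a change of frame, with a measurement on each hyperedge.
Duncan and Kileel showed that on a connected hypergraph such an assignment exists, and is unique up to a global action, exactly when every \(1\)-cycle is consistent.
We give a short, self-contained proof of their theorem for all groups and all hyperedge sizes.
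Necessity and uniqueness follow at once from the definitions.
Applied to the hypergraph with one hyperedge deleted, these same two facts give existence through a single equation.
The argument needs no comparison of paths, no spanning tree, and no reduction to a graph.
\end{abstract}

\section{Introduction}

In group synchronization, unknown elements \(g_i\) of a group \(G\) sit at the vertices of a graph and are to be found from measurements of \(g_ig_j^{-1}\) on the edges.
The measurements admit an exact solution precisely when their product around each cycle is the identity \cite{gao,lerman}.
Duncan and Kileel \cite{duncan}, with cryo-electron microscopy and computer vision in view, allow one measurement to relate any number of vertices, so that the graph becomes a hypergraph.
Their main synchronizability theorem \cite[Theorem 3.5]{duncan} carries the cycle criterion over to this setting.
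In this paper, we prove that theorem by deleting a hyperedge and putting it back.

\subsection{Earlier Proofs} \label{subsec:earlier}

On graphs, the criterion goes back to Harary \cite{harary} for \(G=\{\pm1\}\), and for general groups it is a basic fact about gain graphs \cite{zaslavsky-biased}.
It is usually proved in one of two ways.
The first carries a value from a root along a path or walk and shows that the choice of route is irrelevant.
This is the method of \cite{duncan}; see \cite[Section 3]{gershuni} for a recent treatment on graphs.
The second solves the equations on a spanning tree and checks the other edges against the cycles they close; see \cite{zaslavsky-matrices} and \cite[Section 2.2]{tanigawa}.
It reaches hypergraphs by way of an auxiliary graph.
For signs, such a passage to the incidence graph appears in \cite[Theorem 2.2]{wang}.

Our proof has classical ingredients as well.
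Multiplying a potential by a constant on a set of vertices is the switching operation for gain graphs \cite{zaslavsky-biased}.
The closest precedents we know are two pairwise arguments that add one edge at a time.
One is the folklore proof that a graph without odd cycles is bipartite, in which the two colors are exchanged on a component when necessary.
The other is the merging step of union-find with group labels \cite{fruhwirth,lemerre}.
We claim no novelty for these devices.
Our observation is that an entire hyperedge can be added in one step with no cases, and that the two easy parts of the theorem supply everything this step needs.

\subsection{Contribution of This Work}

\noindent
\textbf{A direct proof on the hypergraph:} Theorem \ref{thm:main} is \cite[Theorem 3.5]{duncan} in full, including uniqueness.
Its proof uses no outside result, not even the pairwise criterion.
Section \ref{subsec:comparison} lists the steps of the two usual proofs that it removes.
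\\
\textbf{An explicit set of test cycles:} Corollary \ref{cor:count} records which cycles the proof uses and counts them.

\medskip
\noindent
The convergence results for message passing in \cite[Section 6]{duncan} are separate statements and are not treated here.

\section{Problem Setup} \label{sec:setup}

We use the setting of \cite{duncan}, writing tuples as functions.
Let \(G\) be any group.
Let \(\mathcal{H}(V,H)\) be a hypergraph with a finite set \(V\) of \(m\geq1\) vertices and a set \(H\) of hyperedges, each a subset of \(V\) with at least two elements.
Products and inverses of \(G\)-valued functions are taken pointwise.

A \textit{hyperedge potential} \(\phi\) attaches to each \(h\in H\) a coset of the diagonal subgroup of \(G^h\), that is, a set
\[
    \phi(h)=\{f_h\,g : g\in G\} \quad\text{for some function } f_h:h\to G.
\]
A \textit{vertex potential} is a function \(\rho:V\to G\), and it is \textit{compatible} with \(\phi\) if \(\rho|_h\in\phi(h)\) for every \(h\in H\).
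We call \(\phi\) \textit{synchronizable} if it has a compatible vertex potential \(\rho\) and every other one has the form \(\rho g\) with \(g\in G\).

\section{Higher-Order Synchronizability} \label{sec:synch}

Section \ref{subsec:cycles} fixes the terminology for cycles, and Section \ref{subsec:condition} contains the theorem and its proof.
In Section \ref{subsec:comparison}, we compare the proof with the earlier ones.

\subsection{Paths, Cycles, and Consistency} \label{subsec:cycles}

\begin{definition}[\(1\)-Path and \(1\)-Cycle]
    Let \(W=(v_0,\dots,v_l;h_1,\dots,h_l)\) consist of vertices and hyperedges with \(v_{i-1},v_i\in h_i\) for each \(i\).
    It is a \textbf{\(1\)-path} if \(v_0,\dots,v_l\) are distinct, and a \textbf{\(1\)-cycle} if \(v_0,\dots,v_{l-1}\) are distinct and \(v_l=v_0\).
\end{definition}

As in \cite{duncan}, hyperedges may repeat and a cycle may have length two.
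The \textit{components} of \(\mathcal{H}\) are the classes of the equivalence relation on \(V\) generated by sharing a hyperedge.
Thus two vertices lie in the same component exactly when a \(1\)-path joins them.
The hypergraph is \textit{connected} if it has one component, which is a standing assumption in \cite{duncan}.

\begin{definition}[Consistent \(1\)-Cycle]
    For \(W\) as above, set
    \begin{equation}\label{eq:phi}
        \Phi(W):=\prod_{i=1}^{l} f_{h_i}(v_{i-1})\,f_{h_i}(v_i)^{-1},
    \end{equation}
    with the factors in order from left to right.
    A \(1\)-cycle \(C\) is \textbf{consistent} if \(\Phi(C)=1\).
\end{definition}

The \(i\)-th factor is the ratio written \(\tau\circ\operatorname{Res}_{h_i\to\{v_{i-1},v_i\}}(\phi(h_i))\) in \cite{duncan}.
It does not depend on the representative \(f_{h_i}\in\phi(h_i)\), because a constant on the right cancels.

\subsection{The Cycle Criterion} \label{subsec:condition}

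\begin{theorem}[Duncan and Kileel \cite{duncan}, Theorem 3.5] \label{thm:main}
    Let \(\mathcal{H}(V,H)\) be connected.
    Then \(\phi\) is synchronizable exactly when every \(1\)-cycle of \(\mathcal{H}\) is consistent.
\end{theorem}

\begin{proof}
    We argue on an arbitrary hypergraph, connected or not.

    \textit{Necessity.}
    If \(\rho\) is compatible, we may take \(f_h=\rho|_h\) in \eqref{eq:phi}, and the product telescopes to
    \begin{equation}\label{eq:telescope}
        \Phi(W)=\rho(v_0)\rho(v_l)^{-1}.
    \end{equation}
    For a \(1\)-cycle this is \(1\).

    \textit{Uniqueness.}
    If \(\rho\) is compatible, write any other vertex potential as \(\rho c\) with \(c:V\to G\).
    It is compatible exactly when \(c\) is constant on each hyperedge, so
    \begin{equation}\label{eq:freedom}
        \rho c \text{ is compatible} \iff c \text{ is constant on each component}.
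    \end{equation}
    For a connected hypergraph this is uniqueness up to a global action.

    \textit{Existence.}
    Suppose every \(1\)-cycle is consistent, and induct on \(|H|\).
    If \(H=\emptyset\), any \(\rho\) is compatible.
    Otherwise, delete a hyperedge \(h\), keeping all vertices, and take a compatible \(\rho\) on the remaining hypergraph \(\mathcal{H}'\).
    If distinct \(u,v\in h\) lie in the same component of \(\mathcal{H}'\), then \(h\) closes a \(1\)-path of \(\mathcal{H}'\) from \(u\) to \(v\) into a \(1\)-cycle.
    By \eqref{eq:telescope} for \(\mathcal{H}'\), the consistency of this cycle says
    \begin{equation}\label{eq:step}
        \rho(u)\rho(v)^{-1}\,f_h(v)f_h(u)^{-1}=1,
        \qquad\text{that is,}\qquad
        \rho(v)^{-1}f_h(v)=\rho(u)^{-1}f_h(u).
    \end{equation}
    Hence \(\rho^{-1}f_h\) extends from \(h\) to a function \(c:V\to G\) that is constant on each component of \(\mathcal{H}'\).
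    Now \(\rho c\) is compatible on \(\mathcal{H}'\) by \eqref{eq:freedom}, and it equals \(f_h\) on \(h\).
\end{proof}

The induction uses only some of the cycles, and they can be chosen before any measurement is seen.

\begin{corollary} \label{cor:count}
    Let \(\mathcal{H}(V,H)\) be connected.
    There is a list of
    \[
        \mu=\sum_{h\in H}(|h|-1)-(m-1)
    \]
    \(1\)-cycles, none of which repeats a hyperedge, such that a hyperedge potential over any group is synchronizable exactly when the listed cycles are consistent.
\end{corollary}

\begin{proof}
    Fix the order of deletion, and suppose that \(h\) meets \(k_h\) components of the corresponding \(\mathcal{H}'\).
    In each of them choose one vertex \(u\in h\), together with a shortest \(1\)-path in \(\mathcal{H}'\) from \(u\) to each other vertex \(v\) of \(h\) in that component.
    It suffices to have \eqref{eq:step} for these \(|h|-k_h\) pairs, so we list the cycles obtained by closing these paths with \(h\).
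    The paths avoid \(h\).
    They also repeat no hyperedge, since \(h_i=h_j\) with \(i<j\) would allow a single step from \(v_{i-1}\) to \(v_j\).

    Restoring \(h\) lowers the number of components by \(k_h-1\), and over the whole induction that number falls from \(m\) to \(1\).
    Thus \(\sum_h(k_h-1)=m-1\), and the list has \(\sum_h(|h|-k_h)=\mu\) members.
\end{proof}

The number \(\mu\) is the familiar cyclomatic number of the incidence graph; see \cite[Section 5.2]{rusnak}.

\subsection{Remarks on the Path and Spanning Tree Proofs} \label{subsec:comparison}

Every proof of Theorem \ref{thm:main} must establish necessity and uniqueness, so the proofs differ in what they add to obtain existence.

The path proof of \cite{duncan} defines \(\rho(v)\) from the product along a path between a root and \(v\).
It must then show that two paths give the same value.
Two paths can cross many times, while the hypothesis concerns only cycles with distinct vertices, so this requires a decomposition into cycles.
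A further computation verifies compatibility on each hyperedge.
Working with walks, as in \cite[Section 3.3]{gershuni}, shortens the argument, but closed walks must still be reduced to cycles.
In \eqref{eq:step} there is only one path, and closing it gives a \(1\)-cycle immediately.

The spanning tree proof is the shortest earlier route we know.
A connected hypergraph need not have a spanning tree, as noted in \cite[Section 5]{duncan}.
One therefore builds a labeled graph, either the incidence graph or a multigraph with a clique for each hyperedge, and checks that cycle consistency passes to it and that its solutions pass back.
One then chooses a rooted spanning tree, constructs \(\rho\) along it, and verifies the tree edges and the other edges separately.
The deletion proof keeps only the computation around one cycle.
It dispenses with the auxiliary graph, the two translations, the rooted tree, and the distinction between two kinds of edges.
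The saving here is smaller than for the path proof, since the tree proof is already short.
It arises because a hyperedge can play both roles at once, as the next example shows.

\begin{example}
    Let \(V=\{1,\dots,5\}\) and \(H=\{124,\,35,\,123\}\).
    All three hyperedges are needed for connectivity and two of them share two vertices, so there is no spanning tree.
    Deleting \(h=123\) leaves the components \(\{1,2,4\}\) and \(\{3,5\}\).
    Restoring \(h\) both joins these components and closes the cycle \((1,2,1;124,123)\).
    If that cycle is consistent, then \(\rho^{-1}f_h\) takes the same value at \(1\) and \(2\).
    Multiplying \(\rho\) on the right by this value on \(\{1,2,4\}\), and by \(\rho(3)^{-1}f_h(3)\) on \(\{3,5\}\), gives a compatible vertex potential.
\end{example}

\section{Conclusion}

We proved the higher-order synchronizability theorem of Duncan and Kileel by induction on the hyperedges.
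Once a hyperedge is deleted, a solution can be changed by one group element on each remaining component.
Cycle consistency says that these elements can be chosen to fit the deleted measurement.

\end{document}
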